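# Explosive Inference from Random Instance-level Relationships

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $n$ objects are divided equally among $k$ disjoint concepts, and an oracle reports the must-links and cannot-links of uniformly random pairs. Three inference rules derive further relationships: transitivity, propagation and elimination. We ask how much they derive. With two concepts, or without elimination, knowledge grows continuously. We show that for every $k\ge3$ it jumps. There is a single oracle call that yields a positive fraction of all must-links. It comes $n^{1-\gamma}$ calls before call $kn/2$, up to logarithmic factors, where $\gamma=\frac{(k-2)(k+1)}{2(2k^2-k-4)}$. We determine the limiting fraction of known must-links from that call onwards, and prove that from then on the rules find all but $o(n^2)$ of the must-links that follow logically from the answers. For three concepts the call comes about $n^{9/11}$ calls before call $3n/2$, and leaves about 60% of every concept known to belong together.

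## 1 Introduction

This article studies what can be deduced with certainty from randomly supplied relationships between objects. A *must-link* says that two objects are in the same concept, and a *cannot-link* says that they are in different ones [13]. When relationships come from costly experiments, each inferred one saves an experiment. It is therefore useful to know when inference begins to pay.

We use the multi-concept setting of Yip [14]. Fix $k\ge3$. A set $X$ of $n=kN$ objects is partitioned into concepts $c_1,\dots,c_k$ of $N$ objects each. The learner knows $k$ but not the sizes. Its target is the set $E$ of all $k\binom N2$ must-links. Each call to the passive relationship oracle PR returns the true relationship of an independent, uniformly random pair of distinct objects. The inference rules are Properties 3, 4 and 12 of [14].

**Property 1** Transitivity: *If $x,y$ are must-linked and $y,z$ are must-linked, then so are $x,z$.*

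**Property 2** Propagation: *If $x,y$ are must-linked and $y,z$ are cannot-linked, then $x,z$ are cannot-linked.*

**Property 3** Elimination: *If $z_1,\dots,z_{k-1}$ are pairwise cannot-linked, and each is cannot-linked to both $x$ and $y$, then $x,y$ are must-linked.*

A relationship is *known* if it has been received or can be derived by these rules. A must-link is *forced* if it holds in every partition into $k$ non-empty concepts that agrees with the answers. Every known must-link is forced.

A *piece* is a connected component of the graph of received must-links. A *group* is an equivalence class of known must-links. Two sets of objects are *cannot-linked* if a cannot-link between them has been received.

The groups are computed by the following *merging procedure*. Start with the pieces. Whenever two current sets, called the *tips*, are both cannot-linked to each of $k-1$ pairwise cannot-linked current sets, merge the tips. The order of the merges does not affect the result, and further calls can only enlarge the groups.

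Each merge uses a copy of the graph $H$ obtained by deleting one edge from $K_{k+1}$, called a defective clique in [14]. Put
$$\rho=\frac{(k+2)(k-1)}{2k},\qquad \gamma=\frac{\rho-1}{4\rho-3}=\frac{(k-2)(k+1)}{2(2k^2-k-4)}.$$
Then $H$ has $\rho k$ edges, $\rho\ge5/3$, and $\gamma<1/4$.

We will identify a random *critical call* $\tau$ with three features.

- **Location (Theorem 1).** We have $kn/2-\tau=n^{1-\gamma}(\log n)^{O(1)}$. Before this range only $o(n^2)$ relationships are known, while call $\tau$ alone yields $\Omega(n^2)$ must-links.
- **Height (Theorem 2).** Just after call $\tau$, every concept has a group of $(\theta_k(1)+o(1))N$ objects, for an explicit constant $\theta_k(1)>0$. From then on, almost all forced must-links are known.
- **Width (Theorem 3).** The smallest of these $k$ groups rises from an arbitrarily small fraction of its concept to this size within a bounded number of calls.

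## 2 Related work

Yip [14] showed that for $k\ge3$ an adversary can supply $\Theta(n^2)$ relationships before any rule applies. He proposed the number of newly known relationships as the reward of a call, and suggested average-case analysis as future work. Active learning of partitions from pairwise queries has since been studied in depth; see Black, Mazumdar and Saha [3]. We are not aware of an analysis of the three rules under random calls.

Two cases reduce to classical random graph theory [6]. Without elimination, the groups are the components of $k$ Erdős–Rényi graphs. With $k=2$, a relationship is known exactly when its objects are connected by received pairs. In both cases large groups emerge continuously near call $kn/2$, and with high probability no call yields a positive fraction of $E$. Riordan and Warnke [10] proved that continuity persists in Achlioptas processes, for which jumps had been conjectured.

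Statistical estimation from random pairs is a related but different task. Saade, Lelarge, Krzakala and Zdeborová [11] conjecture that their algorithms beat random guessing above a threshold, which for error-free answers is $(k-1)n/2$ calls. Ver Steeg, Moore, Galstyan and Allahverdyan [12] predict first-order transitions for more than two communities in a toy model, by the cavity method. Such estimates do not certify individual relationships.

The closest phenomenon was observed by Culberson and Gent [4]. They merged all pairs forced to share a colour in a random 3-colouring instance, and found experimentally that one edge causes a large collapse. Their instances have only cannot-links, and our theorems do not settle their model. Molloy [9] located the freezing threshold for random colourings with many colours. Our Lemma 9 uses a local recolouring argument familiar from that literature.

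Graph bootstrap percolation, studied by Balogh, Bollobás and Morris [2], also acts on copies of $H$, but adds the missing edge instead of merging its ends. Like them, we use the idea of Aizenman and Lebowitz [1] of looking for a witness of intermediate size. The density $\rho$ is that of the sparsest $(k+1)$-critical graphs, determined by Kostochka and Yancey [8]; we need only an elementary analogue. The exposure in Lemma 8 is adapted from Janson, Łuczak, Turova and Vallier [7].

## 3 The sizes of pieces

We let calls arrive as a Poisson process of rate $m^*=k(n-1)/2$. By time $t$, each pair has been received independently with probability $p=1-e^{-t/N}$. "With high probability" (whp) means with probability tending to 1 as $n\to\infty$. Implicit constants may depend on $k$, and logarithms are natural. On a bounded time interval, whp the number of calls by time $t$ is $tm^*+O(n^{2/3})$.

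Define
$$\epsilon_0=n^{-\gamma}\log^3n,\qquad \epsilon_1=n^{-\gamma}/\log n,\qquad t_0=1-\epsilon_0,\qquad t_1=1-\epsilon_1.$$
We call $[t_0,t_1]$ the *window*. An *$s$-piece* is a piece with at least $s$ objects. Let $W_i(s)$ be the number of objects of $c_i$ in $s$-pieces, and let $Q=\sum_P|P|^2$, summed over all pieces.

We use the following standard facts [5, 6]. Let $P(x)$ denote the piece of $x$. At time $1-\epsilon$, where $n^{-1/4}\le\epsilon=o(1)$:

- $\Pr(|P(x)|\ge s)=\Theta(s^{-1/2})$, uniformly for $1\le s\le\epsilon^{-2}$.
- $\mathbb E|P(x)|\le1/\epsilon$ and $\operatorname{Var}W_i(s)\le N/\epsilon$.
- Whp no piece has more than $\epsilon^{-2}\log^2n$ objects.

The first fact follows by comparison with branching processes having offspring $\mathrm{Bin}(N-s,p)$ and $\mathrm{Bin}(N,p)$. Their total progeny equals $j$ with probability $O(j^{-3/2})$, and with probability $\Theta(j^{-3/2})$ when $j\le2\epsilon^{-2}$.

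At a fixed time $t$, the received graph converges locally in probability to the tree in which each object has an independent Poisson$(t)$ number of children in each concept. The piece of the root has size $S_t$, the total progeny of a Poisson$(t)$ branching process. For $t>1$, whp each concept has one piece of linear size, and all other pieces have size $O(\log n)$.

**Lemma 1** *There are constants $a,b>0$ such that whp the following hold. Throughout the window, for all $i$ and all powers of two $s\le\epsilon_0^{-2}$,*
$$aNs^{-1/2}\le W_i(s)\le bNs^{-1/2}.\tag{1}$$
*At time $t_1$, (1) holds for all powers of two $s\le\epsilon_1^{-2}$. For $j=0,1$, at time $t_j$ we have $Q\le N\epsilon_j^{-1}\log n$.*

*Proof.* At time $t_j$, Chebyshev's inequality shows that (1) fails for a given $s\le\epsilon_j^{-2}$ with probability $O(1/(N\epsilon_j^3))=O(n^{-1/4})$. There are $O(\log n)$ values of $s$. Intermediate times are covered because $W_i(s)$ increases with time. The bound on $Q$ is Markov's inequality. □

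We call the received must-links *regular* if (1) holds for all powers of two $s\le\epsilon_0^{-2}$ and $Q\le N\epsilon_1^{-1}\log n$. Whp they are regular throughout the window.

We will twice use the following *grid argument*. Suppose that at each fixed time in the window, given any regular must-links, a statement about the received relationships fails with probability at most $\exp(-n^{\Omega(1)})$. Then whp it holds throughout the window. To see this, take a union bound over a grid of mesh about $n^{-3}$. Whp no cell contains two calls, so every state occurs at a grid point.

## 4 The two ends of the window

We first show that little has been inferred by time $t_0$. While running the merging procedure, we build a simple graph $\Gamma$ on the pieces. Each merge uses $\rho k$ cannot-linked pairs of current sets. For each such pair we choose one received cannot-link, and join in $\Gamma$ the two pieces containing its ends. By induction, every current set lies within one component of $\Gamma$.

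**Lemma 2** *At every stage, a component of $\Gamma$ with $v\ge2$ vertices has minimum degree at least 2 and has at least $\rho(v-1)$ edges.*

*Proof.* When a piece first takes part in a merge, as a tip or otherwise, it is a current set on its own. It then receives at least $k-1\ge2$ neighbours.

Let the component have $e$ edges and contain $r$ merges. Replay these merges on it, identifying the tips and deleting parallel edges. Each merge removes one vertex and at least $k-1$ edges. What remains is a connected graph on $v-r$ vertices that is a union of $r$ cliques of size $k$, not necessarily distinct.

Build this graph from one vertex by adding the cliques in turn, each meeting the part already built. A clique that brings $j\le k-1$ new vertices brings at least $j(k-j)+\binom j2\ge jk/2$ new edges. Hence $v-r-1\le(k-1)r$, that is, $r\ge(v-1)/k$. Moreover,
$$e\ge\frac k2(v-r-1)+(k-1)r=\frac k2(v-1)+\frac{k-2}2\,r\ge\rho(v-1).\qquad\square$$

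**Lemma 3** *Whp every group at time $t_0$ has at most $n^{2\gamma}$ objects.*

*Proof.* Condition on the must-links. We may assume that all pieces have size at most $\lambda=\epsilon_0^{-2}\log^2n$, and that $Q\le N\epsilon_0^{-1}\log n$.

Let $L=\lceil\log n\rceil$. A merge unites at most $k+1$ components of $\Gamma$. So if some component ever reaches $L$ vertices, the first to do so has $v\in[L,(k+1)L]$ vertices.

Distinct pairs of pieces $P,P'$ are cannot-linked independently, each with probability at most $|P||P'|/N$. Consider a labelled graph with $v$ vertices, $e$ edges and degrees $d_1,\dots,d_v\ge2$. Its expected number of embeddings into the cannot-link graph of the pieces is at most
$$N^{-e}\prod_{j=1}^v\sum_P|P|^{d_j}\le(\lambda^2/N)^e(Q/\lambda^2)^v.$$
There are at most $v^{2e}$ such graphs.

Put $M_0=N\epsilon_0^3\ge Q/\lambda^2$ and $q_0=((k+1)L\lambda)^2/N=o(1)$. By the choice of $\gamma$,
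$$M_0q_0^\rho=O\big(N^{1-\rho}\epsilon_0^{3-4\rho}\log^{6\rho}n\big)=O\big((\log n)^{9-6\rho}\big)=O(1/\log n).$$
By Lemma 2, the probability that a component reaches $L$ vertices is at most
$$\sum_{v\ge L}\ \sum_{e\ge\rho(v-1)}M_0^vq_0^e\le\sum_{v\ge L}2M_0(M_0q_0^\rho)^{v-1}=o(1).$$
Otherwise every group has at most $(L-1)\lambda\le n^{2\gamma}$ objects. □

At the other end of the window, the largest pieces already merge among themselves. Let $s_1$ be the largest power of two not exceeding $\epsilon_1^{-2}$.

**Lemma 4** *Whp, at time $t_1$, every concept has a group containing $\Omega(N\epsilon_1/\log n)$ objects from $s_1$-pieces.*

*Proof.* Condition on must-links satisfying Lemma 1. By the Cauchy–Schwarz inequality, each concept has at least
$$W_i(s_1)^2/Q\ge M:=\lfloor a^2N\epsilon_1^3/\log n\rfloor$$
pieces of size at least $s_1$. Choose $M$ of them in each concept.

Chosen pieces in different concepts are cannot-linked independently, with probability at least $q=1-e^{-t_1s_1^2/N}=\Theta(1/(N\epsilon_1^4))$. By discarding links at random, we may assume that the probability is exactly $q$. Note that $Mq^\rho=\Theta((\log n)^{4\rho-4})\to\infty$.

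Split the chosen pieces of one concept into two families, each with at least $M/3$ members. Consider the copies of $H$ that have one tip in each family and one chosen piece in each other concept. Let $\mu$ be the expected number present. Let $\bar\Delta$ be the expected number of ordered pairs of present copies, possibly equal, that share an edge. Janson's inequality [6] bounds the probability that none is present by $\exp(-\mu^2/(2\bar\Delta))$.

Classifying pairs of copies by their intersection gives
$$\bar\Delta=O\Big(\sum_J\frac{\mu^2}{M^{v(J)}q^{e(J)}}\Big),$$
where $J$ ranges over the subgraphs of $H$ with at least one edge. Each such $J$ satisfies $e(J)\le\rho(v(J)-1)$. This is clear when $v(J)=k+1$, and otherwise follows from $v(J)/2\le k/2<\rho$. Hence
$$M^{v(J)}q^{e(J)}\ge M(Mq^\rho)^{v(J)-1},$$
so $\mu^2/(M\bar\Delta)\to\infty$. There are at most $2^M$ splits, so whp every split is crossed by a known must-link.

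If every group contained fewer than $M/3$ chosen pieces, we could form such a split without dividing any group. Thus some group contains at least $M/3$ chosen pieces. These have at least $Ms_1/3=\Omega(N\epsilon_1/\log n)$ objects. □

## 5 The critical call

We now show that pieces of very different sizes are captured by large groups at the same call. Let $s^*$ be the largest power of two not exceeding $\epsilon_0^{-2}$. Let $s_0$ be a sufficiently large constant power of two. A *scale* is a power of two in $[s_0,s^*]$. Put $h_s=s^{-3/5}N$, and define

> $A(s)$: every concept has a group containing at least $h_s$ objects from $s$-pieces.

Once true, $A(s)$ remains true. The exponent $3/5$ is chosen so that $h_s$ is much smaller than $W_i(s)$, while $h_s^2/N$ is much larger than the number of $s$-pieces.

**Lemma 5** *Whp the following holds throughout the window, for every scale $s$. Any two unions of $s$-pieces that lie in different concepts and have at least $h_s$ objects each are cannot-linked.*

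*Proof.* Given regular must-links, each concept has at most $bNs^{-3/2}$ pieces of size at least $s$. The probability of failure at scale $s$ is therefore at most
$$k^2\,4^{bNs^{-3/2}}\exp(-Ns^{-6/5}/2)\le k^2\exp(-Ns^{-6/5}/4),$$
provided that $s_0$ is large. Since $s\le n^{1/2}$, the grid argument applies. □

**Lemma 6** *Whp the following holds throughout the window. If $A(s)$ holds at a scale $s$, with groups $B_i\subseteq c_i$, then the $B_i$ are pairwise cannot-linked, and $B_i$ contains all but at most $kh_s$ of the objects in $s$-pieces of $c_i$. Moreover, $A$ then holds at every scale.*

*Proof.* By Lemma 5 the $B_i$ are pairwise cannot-linked. By the same lemma, for $j\ne i$, the $s$-pieces of $c_i$ that are not cannot-linked to $B_j$ contain fewer than $h_s$ objects in total. A piece that is cannot-linked to every $B_j$ with $j\ne i$ lies in $B_i$, by elimination. This proves the first assertion.

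For large $s_0$, (1) gives $W_i(s)\ge(k+2)h_s$. So $B_i$ contains at least $2h_s\ge h_{s/2}$ objects from $s$-pieces, which proves $A(s/2)$. If $2s$ is a scale, then (1) also gives $W_i(2s)\ge(k+2)h_s$. So $B_i$ contains at least $2h_s\ge h_{2s}$ objects from $2s$-pieces, which proves $A(2s)$. Induction in both directions completes the proof. □

We define the critical call $\tau$ as the first call after which $A(s_0)$ holds. The results so far combine as follows.

**Theorem 1** *For every $k\ge3$ there is a constant $\kappa>0$ such that whp:*

1. *$n^{1-\gamma}/\log n\le kn/2-\tau\le kn^{1-\gamma}\log^3n$.*
2. *During the first $kn/2-kn^{1-\gamma}\log^3n$ calls, no group has more than $n^{2\gamma}$ objects, and only $O(n^{1+4\gamma})=o(n^2)$ relationships are known.*
3. *Call $\tau$ increases the number of known must-links by at least $\kappa n^2$.*

*Proof.* By Lemma 3, $A(s_0)$ fails at time $t_0$. Since $s_1\ge s^*$ and $h_{s^*}=O(N\epsilon_0^{6/5})=o(N\epsilon_1/\log n)$, Lemma 4 gives $A(s^*)$ at time $t_1$. Lemma 6 then gives $A(s_0)$. So call $\tau$ falls in the window. Converting times to numbers of calls gives part 1.

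Part 2 follows from Lemma 3. Indeed, at most $n^{1+2\gamma}$ must-links are known, and each of the $O(n)$ received cannot-links propagates to at most $n^{4\gamma}$ pairs.

For part 3, let $s=s_0$. Just before call $\tau$, some concept $c_i$ has no group with $h_s$ objects from $s$-pieces. Let $D$ consist of the objects of $c_i$ that are in $s$-pieces before the call and in $B_i$ after it. By (1) and Lemma 6, $|D|\ge2h_s$. Before the call, every group contained fewer than $h_s$ members of $D$. So at least $|D|h_s/2\ge h_s^2$ must-links are new, and we may take $\kappa=s_0^{-6/5}/k^2$. □

## 6 The height of the jump

Let $\phi(u)=(1-e^{-u})^{k-1}$, with $\phi(\infty)=1$. For $0<x\le1$ define
$$f_t(x)=\mathbb E\,\phi(txS_t)=1-\sum_{s\ge1}\frac{e^{-ts}(ts)^{s-1}}{s!}\big(1-\phi(txs)\big).$$
This is the limiting probability that the piece of a given object is cannot-linked to a fixed set of $xN$ objects in each of the other concepts. It is continuous in $(t,x)$ and increasing in $x$.

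**Lemma 7** *For $t\ge1$, the equation $f_t(x)=x$ has exactly one solution $\theta_k(t)$ in $(0,1]$. We have $f_t(x)>x$ below it and $f_t(x)<x$ above it. The function $\theta_k$ is continuous on $[1,\infty)$ and tends to 1 as $t\to\infty$.*

*Proof.* Write $p_s(t)=\Pr(S_t=s)$. We first claim that
$$\Pr(S_t>s)\ge1.6\,t\,s\,p_s(t)\qquad(s\ge1,\ t\ge1).\tag{2}$$
Let $t=1$. For $s=1$, the ratio $\Pr(S_1>s)/(sp_s(1))$ equals $e-1$. The sequence $s^{3/2}p_s(1)$ is increasing, because $(1+1/s)^{s+1/2}>e$. So for $s\ge2$ the ratio is at least
$$s^{1/2}\sum_{j>s}j^{-3/2}\ge2\sqrt{s/(s+1)}>1.6.$$
For $t>1$, use $\Pr(S_t>s)\ge\Pr(S_1>s)$ and $tp_s(t)=(te^{1-t})^sp_s(1)\le p_s(1)$. This proves (2).

Now put $y=tx$. Since $e^u\phi'(u)$ is increasing,
$$\phi((s+1)y)-\phi(sy)\ge(1-e^{-y})\phi'(sy).$$
Also $y/(1-e^{-y})\le t/(1-e^{-t})<1.6\,t$. Summation by parts and (2) give
$$f_t(x)\ge\sum_{s\ge1}\Pr(S_t>s)(1-e^{-y})\phi'(sy)>\sum_{s\ge1}p_s(t)\,sy\,\phi'(sy)=xf_t'(x).$$
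Thus $f_t(x)/x$ is strictly decreasing. It is below 1 at $x=1$. It tends to infinity as $x\to0$, because $f_t(x)\ge\phi(1)\Pr(S_1\ge1/x)=\Omega(\sqrt x)$.

This gives the unique solution and the signs. Continuity of $\theta_k$ follows from that of $f$. Finally, $\theta_k(t)\ge\Pr(S_t=\infty)\to1$. □

The square root in this proof explains the jump. Near $t=1$, groups holding a small fraction $x$ of each concept attract a fraction of order $\sqrt x$, so they cannot remain small.

To make this precise, fix a time $t$ and condition on the must-links. Take a non-empty union of pieces $U_i\subseteq c_i$ in each concept, called a *seed*. The *spread* of the seeds is obtained by repeatedly adding to the $i$-th set any piece that is cannot-linked to all the other sets. If the seeds lie in pairwise cannot-linked groups, then so does their spread, by elimination. Define
$$F_i(x)=\frac1N\sum_{P\subseteq c_i}|P|\,\phi(tx|P|).$$

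**Lemma 8** *Fix the seeds, $x_1\in(0,1)$ and $\delta>0$. Suppose that $F_i(x)\ge x+\delta$ whenever $|U_i|/N\le x\le x_1$. Let $Q'$ be the sum of $|P|^2$ over the pieces outside the seeds. Then the spread has at least $x_1N$ objects in every concept, except with probability at most $n\exp(-2\delta^2N^2/Q')$.*

*Proof.* We explore in steps. In each step we choose one unprocessed object from each of the $k$ current sets, stopping if this is impossible. We reveal which of the pieces not yet added are cannot-linked to these objects. A piece is added once it is cannot-linked to processed objects of all the other concepts.

No pair of objects is examined twice. We may therefore generate the answers from independent indicators, one for each piece $P$, each other concept and each step, with mean $1-e^{-t|P|/N}$. These define independent joining times $T_P$ with $\Pr(T_P\le\ell)=\phi(t|P|\ell/N)$.

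If $\ell$ steps are performed, the $i$-th set has size
$$Z_i(\ell)=|U_i|+\sum_{P\subseteq c_i\setminus U_i}|P|\,\mathbf 1[T_P\le\ell].$$
It suffices that $Z_i(\ell)>\ell$ for all $i$ and all integers $0\le\ell\le x_1N$. This is automatic for $\ell<|U_i|$. Otherwise $\mathbb EZ_i(\ell)\ge NF_i(\ell/N)\ge\ell+\delta N$. Hoeffding's inequality and a union bound finish the proof. □

The matching upper bound holds for any sound method of inference from the answers.

**Lemma 9** *Fix $t\ge1$ and $\eta>0$. There is a constant $R$ such that whp, at time $t$, at most $(\theta_k(t)+\eta)N$ objects of each concept have forced must-links to more than $R$ objects.*

*Proof.* Consider the limiting tree of Section 3. No piece is called *0-movable*. A piece is *$(r+1)$-movable* if it is finite and, for some other concept $c_j$, all its child pieces in $c_j$ are $r$-movable. This includes the case in which it has none.

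Let $x_r$ be the probability that the root piece is not $r$-movable. Then $x_0=1$, and Poisson thinning gives $x_{r+1}=f_t(x_r)$. By Lemma 7, $x_r$ decreases to $\theta_k(t)$.

Suppose that the root piece is $r$-movable. Move it to its concept $c_j$, and recursively move its child pieces out of $c_j$. Must-links are preserved because whole pieces move. Cannot-links are preserved because each moved piece enters a concept that all its children there leave. Only finitely many objects move.

We can therefore choose constants $r,d,R$ so that the following holds with probability at least $1-\theta_k(t)-\eta/2$. The ball of radius $d$ about the root has at most $R$ objects, and it admits a consistent reassignment that moves the root and moves nothing at distance $d$.

By local convergence, whp at least $(1-\theta_k(t)-\eta)N$ objects of each concept have such a ball in the received graph. The reassignment agrees with all the answers and leaves every concept non-empty. So such an object has no forced must-link to any object outside its ball. □

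We can now describe everything from the critical call onwards. Put $\vartheta_m=\theta_k(\max(1,m/m^*))$.

**Theorem 2** *Let $k\ge3$ and $\eta>0$. Whp, simultaneously for all $m\ge\tau$, the following hold after $m$ calls.*

1. *The size of the largest group in each concept is within $\eta N$ of $\vartheta_mN$.*
2. *The number of known must-links and the number of forced must-links are both within $\eta n^2$ of $\vartheta_m^2|E|$.*

*In particular, the three rules find all but $o(n^2)$ of the forced must-links.*

*Proof.* We may assume that $\eta$ is small. We first prove the lower bound on the groups just after call $\tau$. Let $x_1=\theta_k(1)-\eta$.

Suppose that the must-links are regular and $(s^*)^{-3/5}\le x\le1$. Applying (1) to the power of two in $[1/x,2/x)$ gives
$$F_i(x)\ge a\,\phi(1/2)\sqrt{x/2}.$$
So there is a constant $x_0>0$ such that $F_i(x)-x=\Omega(\sqrt x)$ for $(s^*)^{-3/5}\le x\le x_0$.

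On $[x_0,x_1]$, the function $f_1(x)-x$ has a positive minimum. So does $f_{t'}(x)-x$ for some fixed $t'<1$. At time $t'$, $F_i$ converges to $f_{t'}$ in probability, uniformly on this interval. Moreover, $F_i$ increases with time.

Hence whp, throughout the window,
$$F_i(x)\ge x+\delta\quad\text{for }(s^*)^{-3/5}\le x\le x_1,\qquad\text{where }\delta=\Theta\big((s^*)^{-3/10}\big).$$
This condition concerns only the must-links, and we add it to the definition of regularity.

Apply Lemma 8 to every choice of seeds that are unions of $s^*$-pieces with at least $h_{s^*}$ objects each. The number of choices is at most
$$2^{kbN(s^*)^{-3/2}}=\exp\big(n^{1-3\gamma+o(1)}\big),$$
and each fails with probability at most $\exp(-n^{1-11\gamma/5-o(1)})$. By the grid argument, whp all of them spread to size $x_1N$ throughout the window. By Lemma 6, just after call $\tau$ there are pairwise cannot-linked groups containing such seeds. These groups therefore have at least $x_1N$ objects each.

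Next fix $t>1$, and take the largest piece of each concept as its seed. Whp these pieces have linear size and are pairwise cannot-linked, and $Q'=O(n\log n)$. Also, $F_i$ converges to $f_t$ in probability, uniformly away from 0. Lemmas 7 and 8, with constant $\delta$, give groups of at least $(\theta_k(t)-\eta)N$ objects.

Lemma 9 supplies the matching upper bound on the groups at every fixed $t\ge1$. It also bounds the number of forced must-links by $k(\theta_k(t)+\eta)^2N^2/2+Rn$. A group of $xN$ objects provides $\binom{xN}2$ known must-links, which gives the lower bound in part 2.

All these quantities increase with time. The function $\theta_k$ is continuous and tends to 1, and call $\tau$ precedes time 1. Applying the bounds with a smaller $\eta$ at finitely many times therefore proves the statement for all $m\ge\tau$. □

Solving $f_1(x)=x$ numerically gives $\theta_3(1)\approx0.60$ and $\theta_4(1)\approx0.46$. With three concepts, about 36% of $E$ is thus known just after the critical call. Transitivity and propagation alone would give a vanishing fraction at that point.

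## 7 The width of the jump

Let $g(m)$ be the minimum, over the $k$ concepts, of the size of the largest group after $m$ calls. Theorem 2 gives $g(\tau)=(\theta_k(1)+o(1))N$. We show that $g$ is still small a bounded number of calls earlier. The proof is in the spirit of pivotal-edge counting in percolation: on average, one extra random call saves exactly one later call.

**Theorem 3** *For every $k\ge3$ and $\eta>0$ there is a constant $K$ such that $\Pr(g(\tau-K)\ge\eta N)\le\eta$ for all large $n$.*

*Proof.* Fix a power of two $s\ge s_0$ and an integer $K$, both to be chosen. Let $z_1,z_2,\dots$ be the pairs returned by PR. Let $\tau_s$ be the first call after which $A(s)$ holds. For $N\ge s$ it has finite mean, and by Lemma 6 it equals $\tau$ whp.

Let $\tau'$ be the value of $\tau_s$ for the shifted sequence $z_{k+1},z_{k+2},\dots$, and put $\sigma=\tau'+k-\tau_s$. Since $A(s)$ is preserved by adding relationships, $\sigma\ge0$. Since $\tau'$ and $\tau_s$ have the same distribution, $\mathbb E\sigma=k$. Hence
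$$\Pr(\sigma\ge K)\le k/K.\tag{3}$$

Let $\mathcal B$ be the event that, after $\tau'-K$ calls of the shifted sequence, every concept $c_i$ has a group of at least $\eta N$ objects and $W_i(s)\ge aNs^{-1/2}/2$. One call changes $W_i(s)$ by at most $2s$. So by (1),
$$\Pr(g(\tau-K)\ge\eta N)\le\Pr(\mathcal B)+o(1).$$

In the original sequence, let $D_i$ consist of the objects of $c_i$ that, after $\tau_s-1$ calls, lie both in an $s$-piece and in a group of at least $\eta N$ objects. Let $\mathcal D$ be the event that $z_i\subseteq D_i$ for $i=1,\dots,k$. We estimate its probability in two ways.

*Lower bound.* The pairs $z_1,\dots,z_k$ are independent of the shifted sequence. Given a shifted sequence in $\mathcal B$, consider the event that each $z_i$ joins the large group of $c_i$ to an $s$-piece of $c_i$. Its probability is at least $(\alpha\eta s^{-1/2})^k$, where $\alpha>0$ depends only on $k$.

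If also $\sigma<K$, then $k+\tau'-K\le\tau_s-1$. So all the calls involved are among the first $\tau_s-1$. Each $z_i$ is a must-link, so both its ends lie in $D_i$. By (3),
$$\Pr(\mathcal D)\ge(\alpha\eta s^{-1/2})^k\Pr(\mathcal B)-k/K.\tag{4}$$

*Upper bound.* Whp $\tau_s>n$, because $k\ge3$. Permuting the first $n$ calls preserves this event, and on this event it changes neither $\tau_s$ nor the $D_i$. Let $Y_i$ be the number of these $n$ calls that lie inside $D_i$. On the event $\tau_s>n$, the fraction of permutations for which $\mathcal D$ holds is
$$\frac{Y_1\cdots Y_k}{n(n-1)\cdots(n-k+1)}.$$

Whp all pieces have at most $n^{2\gamma}$ objects during these calls, so whp only $o(n)$ of the calls fall inside an existing piece. The other must-links form a forest. Hence whp $Y_i\le|D_i|+o(n)$.

By (1), whp $|D_i|\le bNs^{-1/2}$ for all $i$. Moreover, $A(s)$ fails after $\tau_s-1$ calls. A concept for which it fails has at most $1/\eta$ groups of size at least $\eta N$, so $|D_i|\le h_s/\eta$ for that concept. Therefore
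$$\Pr(\mathcal D)\le\eta^{-1}s^{-3/5}(bs^{-1/2})^{k-1}+o(1).\tag{5}$$

Combining (4) and (5),
$$\Pr(\mathcal B)\le\frac{b^{k-1}}{\alpha^k\eta^{k+1}}\,s^{-1/10}+\frac{k\,s^{k/2}}{(\alpha\eta)^kK}+o(1).$$
Choose $s$ to make the first term less than $\eta/3$, and then $K$ to do the same for the second. □

## 8 Discussion and future work

We have not proved that the entire jump occurs at call $\tau$. Theorem 1 attributes a positive fraction of $E$ to that call. Theorem 3 bounds the duration of the jump only for the least well learnt concept. We conjecture that every group has size $n^{2\gamma+o(1)}$ after call $\tau-1$.

The bounds on $kn/2-\tau$ differ by a factor of order $\log^4n$, and the correct logarithmic correction remains open. Theorem 2 also makes no claim about forced must-links before the critical call, where stronger inference might find more than the three rules do.

Finally, our proofs use equal concept sizes, so that all $k$ must-link graphs become critical together. It would be interesting to know which unequal proportions still produce a jump.

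## 9 Summary and conclusion

We have analysed the three inference rules for instance-level relationships under a uniform passive oracle, with $k\ge3$ concepts of equal size. Elimination does not change the leading term $kn/2$ of the number of calls at which large groups appear, but it makes their appearance discontinuous. We have determined the exponent of the second term, the height of the jump, and the whole learning curve afterwards. One call earns a reward of order $n^2$, and from that call onwards the three rules find almost every must-link that can be deduced at all.
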